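# Exact optimization and separation for mixed-integer bipartite covers with piecewise-linear submodular costs and a fixed number of nested steps

Claude

*Autonomous unpublished manuscript*

January 2027 (research note)

## Abstract

Kriebel and Zambelli showed that linear functions can be minimized in polynomial time over mixed-integer bipartite covers. We extend this to continuous piecewise-linear costs that are submodular in the difference variables. The cost need not be convex, separable or a sum of terms in few variables. It suffices that its break hyperplanes are listed, that its affine pieces are computable, and that its convex breaks are parallel to bounds or difference constraints. The discrete variables may have unbounded ranges and different step sizes, taken from a divisibility chain of fixed length. We obtain, in polynomial binary-input time, exact optimization, strong separation from the closed hull of the epigraph, and membership in the hull itself. For linear costs, optimization is strongly polynomial, and it becomes NP-hard if the chain length is unrestricted. The main tool reduces submodular minimization on exponentially long chains to minimization on boxes inside the level sets of a monotone map with few values.

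## 1 Problem and contribution

Call a vector *monotone* if it has at most one positive and at most one negative entry. Let $A\in\mathbb Z^{m\times n}$, $n\ge1$, have monotone rows, and let $b\in\mathbb Q^m$. Each coordinate has a rational *step* $\delta_v\ge0$. The positive steps take $r$ distinct values, and of any two the larger is an integer multiple of the smaller. Define
$$M=\{y\in\mathbb R^n: y_v\in\delta_v\mathbb Z\text{ if }\delta_v>0\},\qquad P=\{y:Ay\ge b\},\qquad T=P\cap M.$$
A bipartite cover $x_u+x_v\ge b_{uv}$ takes this form, with steps $0$ and $1$, once one colour class is negated.

The cost $f:\mathbb R^n\to\mathbb R$ is continuous and submodular: $f(y)+f(z)\ge f(y\wedge z)+f(y\vee z)$. It is described as follows.

- **(F1)** A routine maps each rational $y$ to a rational polyhedron $\Pi\ni y$, called a *piece*, and a rational affine function equal to $f$ on $\Pi$. The output has encoding length at most $L$.
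- **(F2)** A routine evaluates a nondecreasing map $\sigma:\mathbb Q^n\to\{0,\dots,H\}$ such that $f$ is convex on every box $[l,h]$ with $\sigma(l)=\sigma(h)$.
- **(F3)** The function $f$ is concave on each closed cell of some finite hyperplane arrangement. The integer normals of this arrangement and the rows of $A$ form a matrix $\hat A$ with all subdeterminants at most $\Delta$ in absolute value. Only the integer $\Delta\ge1$ is given.

Here $L$ also bounds $n$, $H$ and the encoding length of $A$, $b$, $\delta$ and any query point. The routines run in time polynomial in $L$ and the length of their argument.

Lemma 2 derives such a description from a list of break hyperplanes. The model also admits exponentially many breaks. Consider a circuit built from the variables by nonnegative linear combinations and truncations $t\mapsto\min(t,\beta)$, as in [3]. It is concave and submodular, and $\sigma$ can count its active truncations. One may add arbitrary continuous piecewise-linear costs of single variables and the Lovász extension of any polynomial-time submodular set function. For covers, all these sums have $\Delta=1$.

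**Theorem 1.** *Assume (F1), (F2) and, if $r\ge1$, (F3). Put $E=\{(y,t):y\in T,\ t\ge f(y)\}$. The tasks in (a) and (b) take time $L^{O(1)}(L\Delta)^{O(r)}$, which is polynomial for fixed $r$ and $\Delta$.*

*(a) One can report that $T$ is empty, or return an exact minimizer of $f$ on $T$, or return $y\in T$ and a rational $d\in M$ such that the points $y+jd$, $j=0,1,\dots$, lie in $T$ and $f$ decreases linearly along them.*

*(b) The closure of $\operatorname{conv}E$ is a rational polyhedron of facet complexity $L^{O(1)}$, and it equals $\operatorname{conv}E$ if $f$ is convex. At any rational point one can solve strong separation for the closure and decide membership in $\operatorname{conv}E$ itself.*

*(c) If $f$ is linear, $A$ has entries $0,\pm1$ and $r$ is fixed, task (a) takes strongly polynomial time, with rounding counted as an operation.*

Kriebel's theorem [1] is the case of covers with linear $f$, steps $0$ and $1$, $H=0$ and $\Delta=1$; taking $f=0$ in (b) gives its hull statements. Zambelli [2] proved strongly polynomial linear optimization with steps $0$ and $1$ for all the dual network sets of [4]. Part (c) extends this to any fixed number of nested steps. Proposition 10 shows that the exponent must grow with $r$ unless FPT = W[1]. Nested steps had been handled for the mixing set, whose constraint graph is a star [5].

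Known exact methods for nonlinear submodular costs use further structure. Examples are L-convexity [6], convexity once indicator variables are fixed [7], diminishing returns [8], and a fixed finite family of terms in which every piece and every break is defined by a homogeneous expression or a constant [9]. The methods for general submodular functions [10, 11] are polynomial in the number of labels or in the inverse accuracy, and both are exponential here. Our main new tool, Theorem 4, depends on them only logarithmically.

Several ingredients are borrowed. The proximity argument follows [12, 13]. Theorem 4 uses Edmonds' greedy inequality [14], the quantile coupling of [10], the description of sublattices by pairs of coordinates [15] and multiplicative weights [16]. For set functions, approximate minimization was boosted to exact minimization in [17]. The route from optimization to separation is that of [1], and part (c) iterates the value-function argument of [1, 2].

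## 2 Piecewise-linear costs and proximity

**Lemma 2.** *Let $f$ be continuous, submodular and affine on each cell of a listed arrangement of distinct hyperplanes $a^Ty=\beta$, with $a$ integral and $\beta$ rational. Suppose the affine function of a cell is computable in polynomial time. Then (F1) and (F2) hold with polynomial $L$. Property (F3) holds for the listed hyperplanes that carry a convex break, and these have monotone normals. If these normals and $A$ have entries $0,\pm1$, then $\Delta=1$.*

*Proof.* For (F1), return a closed cell containing $y$, found by lexicographic perturbation.

Near a point $y^0$ on exactly one hyperplane, $f$ is an affine function plus $\kappa(a^Ty-\beta)_+$. Call the break *convex* if $\kappa>0$ and *concave* if $\kappa<0$. Suppose $u\ne v$ and $a_ua_v\ne0$. Submodularity at the four points $y^0\pm\eta e_u/|a_u|\pm\eta e_v/|a_v|$, for small $\eta>0$, gives $\kappa a_ua_v\le0$. So convex breaks have monotone normals, and concave breaks have normals with $a\ge0$ or $a\le0$.

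By restriction to generic segments, $f$ is convex on any open convex set without concave breaks, and concave on any without convex breaks. This gives (F3). The last assertion of the lemma follows from total unimodularity.

Write each hyperplane whose normal has a single sign with $a\ge0$, and let $\sigma(y)$ count those with $a^Ty\ge\beta$. If $l\le h$ and $\sigma(l)=\sigma(h)$, none of them meets the open box $(l,h+\eta\mathbf 1)$ for small $\eta>0$. Thus $f$ is convex there, and by continuity on $[l,h]$. $\square$

For a weight $Z\ge0$, chosen in Section 5, put
$$g(y)=f(y)+Z\sum_{i=1}^m(b_i-A_iy)_+ .$$
Each penalty is convex, and it is submodular because $A_i$ is monotone. Hence $g$ is submodular and satisfies (F2) and (F3) with the same $\sigma$ and $\hat A$.

**Lemma 3.** *Let $g$ be convex on a box $B$, and let $y^*\in B$ satisfy $g(y^*)\le\min_Bg+\tau$. Let $\bar\delta>0$ be the largest step of a coordinate that is not fixed in $B$. For every $z\in B\cap M$ there is $z'\in B\cap M$ with $\|z'-y^*\|_\infty\le n\Delta\bar\delta$ and $g(z')\le g(z)+\tau$.*

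*Proof.* Consider the vectors $d$ such that each entry of $(d,\hat Ad)$ is zero or has the sign of the corresponding entry for $z-y^*$. They form a pointed cone. By Cramer's rule it has integer generators with entries at most $\Delta$ in absolute value. Write $z-y^*=\sum_i\nu_id^i$ with at most $n$ generators and $\nu_i\ge0$, and set
$$d=\sum_i\bar\delta\lfloor\nu_i/\bar\delta\rfloor d^i,\qquad d'=z-y^*-d,\qquad z'=z-d=y^*+d'.$$
Both $d$ and $d'$ lie in the cone, so $y^*+sd+td'\in B$ for $s,t\in[0,1]$. Also $d\in\bar\delta\mathbb Z^n$ vanishes on the fixed coordinates. Hence $z'\in B\cap M$, and $\|d'\|_\infty\le n\Delta\bar\delta$.

Let $\phi(s,t)=g(y^*+sd+td')$ on the unit square. The hyperplanes of (F3) cut the $(s,t)$-plane in lines with normals $(a^Td,a^Td')$, which can be oriented to be nonnegative. On each cell, $\phi$ is both convex and concave, hence affine. By convexity, crossing a line in the direction of its normal adds a nonnegative multiple of that normal to the gradient. So $\partial_s\phi(s,t)$ is nondecreasing in $t$ for all but finitely many $s$. Integration over $s$ and continuity give
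$$g(z')+g(y^*+d)\le g(z)+g(y^*).$$
Since $g(y^*+d)\ge g(y^*)-\tau$, the claim follows. $\square$

## 3 Probes and chains on a long-label lattice

Let $\Lambda=\prod_{v=1}^n\{0,\dots,N_v\}$, where all $N_v\le N$ and $N\ge2$. Let $\sigma:\Lambda\to\{0,\dots,H\}$ be nondecreasing. Call a box $[l,h]\subseteq\Lambda$ *flat* if $\sigma(l)=\sigma(h)$. Sub-boxes of flat boxes are flat.

**Theorem 4.** *Let $F:\Lambda\to\mathbb Q$ be submodular, with $\max F-\min F\le U$, and let $0<\tau\le U$. Suppose $F$ and $\sigma$ can be evaluated, and an oracle minimizes $F$ within additive error $\tau$ on any flat box. Then one can find $y$ with*
$$F(y)\le\min F+160\,n(2H+1)\,\tau .$$
*The number of evaluations and oracle calls is polynomial in $n$, $H$, $\log N$ and $\log(U/\tau)$. The other bit operations are polynomial in these quantities and in the encoding lengths of $U$, $\tau$ and the values of $F$.*

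The proof occupies this section and the next. Put $e(y)=F(y)-\min F\ge0$. By submodularity, $e(y\vee z)$ and $e(y\wedge z)$ are at most $e(y)+e(z)$.

At scale $\varepsilon$, a *target* is a point with $e\le\varepsilon$. An *$(\varepsilon,\rho)$-probe* is a deterministic procedure that receives a box and either returns a point of it with $e\le\rho$ or fails. It may fail only if the box contains no target.

Call a point *low* if it arises from outputs of the probe by meets and joins. By distributivity it is a join of meets of outputs. Any join or meet of vectors is attained by at most $n$ of them. Therefore, however many operations were used,
$$e(z)\le n^2\rho\quad\text{for every low }z.\tag{1}$$

Suppose the probe succeeds on $B$. For each $v$, bisection finds $t$ such that it succeeds on $B\cap\{y_v\le t\}$ and fails on $B\cap\{y_v\le t-1\}$. The meet of the $n$ resulting outputs is a low point $\operatorname{lo}(B)\in B$ lying below every target in $B$. Symmetrically we obtain a low point $\operatorname{hi}(B)\in B$ above all these targets. This takes $O(n\log N)$ probes.

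The first lemma replaces an expensive probe by a table.

**Lemma 5.** *Let $\varepsilon\ge\tau$. With polynomially many calls to an $(\varepsilon,2\varepsilon)$-probe one can construct an $(\varepsilon,6n^3\varepsilon)$-probe that makes at most $n$ oracle calls per query and never calls the old probe.*

*Proof.* Store the output $z^0$ of the old probe on $\Lambda$, and store $z^+=\operatorname{hi}(\Lambda)$. Fix a coordinate $u$. For $0\le s\le z^+_u$, let $p(s)=\operatorname{lo}(\{y_u\ge s\})$ if the probe succeeds on that box, and let $p(s)=z^+$ otherwise. Then $p(s)$ is low, $p(s)_u\ge s$, and $p(s)$ lies below every target with $y_u\ge s$.

Begin with $s_0=0$ and $x=p(0)$. Call $s\ge s_0$ *good* if $\sigma(x\vee p(s))=\sigma(x)$. Since $x\ge p(s_0)$, the value $s_0$ is good. If $z_u^+$ is good, put $s_1=z^+_u$. Otherwise find by bisection a good $s_1$ such that $s_1+1$ is not good. Store the flat box $[x,x\vee p(s_1)]$ for the range $s_0\le s\le s_1$. If $s_1<z_u^+$, repeat with $s_0=s_1+1$ and with $x$ replaced by $x\vee p(s_0)$.

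Each repetition raises $\sigma(x)$, so at most $H+1$ boxes are stored for $u$. The box $[x,x']$ stored for $(u,s)$ has a low corner $x'$ with $x'_u\ge s$, and $x$ lies below every target with $y_u\ge s$.

Now let $[l,h]$ be a query. For each $u$, intersect the box stored for $(u,l_u)$ with $\{z\le h,\ z_u\ge l_u\}$. Fail if no box is stored or the intersection is empty. Otherwise let $z^u$ be the oracle's answer on the intersection. Then $z=\bigvee_uz^u\in[l,h]$. Return $z$ if $F(z)\le F(z^0)+4n^3\varepsilon$, and fail otherwise. A returned point has $e\le6n^3\varepsilon$.

If $[l,h]$ contains a target $y$, then $l_u\le z^+_u$ and $y\wedge x'$ lies in the $u$th intersection. By (1), $e(z^u)\le\varepsilon+2n^2\varepsilon+\tau\le4n^2\varepsilon$. Hence $e(z)\le4n^3\varepsilon$, and $z$ is returned. $\square$

Clamping to a box, $\pi_{l,h}(y)=(y\wedge h)\vee l$, preserves meets and joins. Call $[l,h]$ *rigid* if $\pi_{l,h}(y)\in\{l,h\}$ for every target $y$. The *links* of a chain are the boxes between its consecutive points. At most $H$ links of any chain are not flat.

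**Lemma 6.** *With polynomially many probes, two comparable low points can be joined by a chain of low points in which every link is flat or rigid.*

*Proof.* Let $[l,h]$ be a link that is not flat. Choose $u$ with $l_u<h_u$, and put $t=\lfloor(l_u+h_u)/2\rfloor$. Let $x=\operatorname{lo}(\{y_u>t\})$, or $x=h$ if the probe fails on that box. Let $x'=\operatorname{hi}(\{y_u\le t\})$, or $x'=l$ if it fails there. With $\pi=\pi_{l,h}$, insert the low points
$$c=\pi(x\wedge x'),\qquad c'=\pi(x).$$
They satisfy $c\le c'$ and $c_u\le t<c'_u$.

A target with $y_u>t$ has $y\ge x$, so $\pi(y)\ge c'$. A target with $y_u\le t$ has $y\le x'$, so $\pi(y)\wedge c'=\pi(y\wedge x)\le c$. As $\pi_{c,c'}=\pi_{c,c'}\circ\pi$, the link $[c,c']$ is rigid. For each of the other two new links, the quantity $\sum_v\lceil\log_2(h_v-l_v+1)\rceil$ has dropped by at least one.

Proceed in rounds, splitting every link that is neither flat nor already known to be rigid. There are at most $H$ splits per round and at most $n\lceil\log_2(N+1)\rceil$ rounds. $\square$

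Below, $\mathbf 1(\cdot)$ is the indicator of a condition.

**Lemma 7.** *For a flat or rigid box $[l,h]$ there are $w\in[l,h]$ and $\alpha,\beta\in\mathbb Q_{\ge0}^n$ such that*
$$\sum_v\alpha_v=F(l)-F(w),\qquad\sum_v\beta_v=F(h)-F(w),$$
*and every target $y$ satisfies*
$$F(\pi_{l,h}(y))-F(l)\ge\sum_v\bigl(\beta_v\mathbf 1(y_v\ge h_v)-\alpha_v\mathbf 1(y_v>l_v)\bigr).\tag{2}$$
*With $O(n)$ oracle calls one obtains each $\alpha_v$ and $\beta_v$ within $\tau$, and a point of the box with value at most $F(w)+\tau$.*

*Proof.* If the box is rigid and not flat, let $w$ be the better of $l$ and $h$. Concentrate $\alpha$ and $\beta$ on one coordinate with $l_v<h_v$. Then (2) is an equality.

If the box is flat, let $w$ minimize $F$ on it. For $X\subseteq[n]=\{1,\dots,n\}$ define
$$\phi(X)=\min\{F(z):z\in[l,h],\ z_v=l_v\ (v\notin X)\},$$
$$\phi'(X)=\min\{F(z):z\in[l,h],\ z_v=h_v\ (v\in X)\}.$$
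Taking meets and joins of minimizers shows that both are submodular. The first decreases from $F(l)$ to $F(w)$, and the second increases from $F(w)$ to $F(h)$. Put $\alpha_v=\phi([v-1])-\phi([v])$ and $\beta_v=\phi'([v])-\phi'([v-1])$. Each minimum is computed with error in $[0,\tau]$, so these differences are known within $\tau$.

Let $z=\pi_{l,h}(y)$, $X=\{v:y_v>l_v\}$ and $X'=\{v:y_v\ge h_v\}$. The greedy inequality gives
$$F(z\wedge w)\ge\phi(X)\ge F(l)-\sum_{v\in X}\alpha_v,\qquad F(z\vee w)\ge\phi'(X')\ge F(w)+\sum_{v\in X'}\beta_v.$$
Add these and use $F(z)+F(w)\ge F(z\wedge w)+F(z\vee w)$. $\square$

## 4 Multiplicative weights and minimization

Put $K=2H+1$.

**Lemma 8.** *If $\varepsilon\ge80nK\tau$, an $(\varepsilon,6n^3\varepsilon)$-probe yields an $(\varepsilon/2,\varepsilon)$-probe that uses polynomially many old probes and oracle calls per query.*

*Proof.* It suffices to find, in every box $Q$ containing a target at scale $\varepsilon$, a point $z(Q)$ with $F(z(Q))\le\min_QF+\varepsilon/4$. On other boxes the search may fail or return any point of the box. The new probe then returns $z(Q)$ exactly when $F(z(Q))\le F(z(\Lambda))+3\varepsilon/4$.

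Fail if the old probe fails on $Q$. For the analysis, let $y^\circ$ minimize $F$ on $Q$ and assume that it is a target. Set
$$W=24Kn^5\varepsilon,\qquad k=192Kn^5,\qquad\gamma=1/k,$$
so that $\gamma W=\varepsilon/8$. We maintain a product distribution $\mu=\prod_v\mu_v$ on $Q$, initially uniform. Each round may record points of $Q$, and it produces a function $\chi(y)=\sum_v\chi_v(y_v)$ with $|\chi_v|\le1$. We show that either a recorded point has value at most $F(y^\circ)+\varepsilon/4$, or
$$\mathbb E_\mu\chi-\chi(y^\circ)\ge\gamma.\tag{3}$$

*Pair tests.* For $0\le j\le k$, let $q^j_v$ be the least $t$ in the $v$th range of $Q$ with $\mu(y_v\le t)\ge j\gamma$. For all $1\le j\le k$ and all $u,v$, probe
$$Q\cap\{y_u\ge q_u^{j-1},\ y_v\le q_v^j\}.$$
If one probe fails, take $\chi=\mathbf 1(y_u\ge q_u^{j-1})-\mathbf 1(y_v>q_v^j)$. Then $\chi(y^\circ)\le0$ and $\mathbb E_\mu\chi\ge(1-(j-1)\gamma)-(1-j\gamma)=\gamma$, so (3) holds.

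*A short chain.* Otherwise call the outputs $z^{juv}$ and put $p^j=\bigvee_u\bigwedge_vz^{juv}$. These points are low and satisfy $q^{j-1}\le p^j\le q^j$. Add $p^0=p^1\wedge\operatorname{lo}(Q)$ and $p^{k+1}=p^k\vee\operatorname{hi}(Q)$, and refine every link by Lemma 6. Give the label $\min(j,k)\gamma$ to $p^j$ and to the points inserted between $p^j$ and $p^{j+1}$. Then merge consecutive flat links.

The result is a chain $c^0\le\dots\le c^s$ of low points of $Q$, with $1\le s\le K$ and $c^0\le y^\circ\le c^s$. Its links are flat or rigid, and its labels satisfy $0=\theta_0\le\dots\le\theta_s=1$. A point labelled $j\gamma$ lies above $q^{j-1}$ if $j\ge1$, and below $q^{j+1}$ if $j<k$. Hence
$$\mu(y_v\ge c^i_v)\ge1-\theta_i-\gamma,\qquad\mu(y_v>c^i_v)\le1-\theta_i+\gamma.\tag{4}$$

*A separable minorant.* Apply Lemma 7 to the $i$th link, obtaining $w^i,\alpha^i,\beta^i$, and record the point it supplies. Define
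$$\psi(y)=F(c^0)+\sum_{i=1}^s\sum_v\bigl(\beta^i_v\mathbf 1(y_v\ge c^i_v)-\alpha^i_v\mathbf 1(y_v>c^{i-1}_v)\bigr).$$
Submodularity at $y^\circ\wedge c^i$ and $c^{i-1}$ gives
$$F(y^\circ\wedge c^i)-F(y^\circ\wedge c^{i-1})\ge F(\pi_{c^{i-1},c^i}(y^\circ))-F(c^{i-1}).$$
Summing over $i$ and using (2), we get $\psi(y^\circ)\le F(y^\circ)$.

By (1), $e(c^i)\le6n^5\varepsilon$, so all the coefficients $\alpha^i_v,\beta^i_v$ sum to at most $W/2$. Now (4) yields
$$\begin{aligned}\mathbb E_\mu\psi&\ge F(c^0)+\sum_i\Bigl((1-\theta_i)\bigl(F(c^i)-F(w^i)\bigr)-(1-\theta_{i-1})\bigl(F(c^{i-1})-F(w^i)\bigr)\Bigr)-\frac{\gamma W}2\\&=\sum_i(\theta_i-\theta_{i-1})F(w^i)-\frac{\varepsilon}{16}\ \ge\ \min_iF(w^i)-\frac\varepsilon{16}.\end{aligned}$$

Let $\hat\psi$ be formed with the computed coefficients. It differs from $\psi$ by at most $2nK\tau$ everywhere, and the absolute values of its indicator coefficients sum to at most $W$. Take $\chi=(\hat\psi-F(c^0))/W$. If every recorded point has value above $F(y^\circ)+\varepsilon/4$, then
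$$\mathbb E_\mu\hat\psi-\hat\psi(y^\circ)\ge\frac\varepsilon4-\tau-\frac\varepsilon{16}-4nK\tau\ge\frac\varepsilon8,$$
which is (3).

*The update.* With $\xi=\gamma/(2n)$, multiply $\mu_v(t)$ by $1-\xi\chi_v(t)$ and normalize. For $|x|\le1/2$ we have $-x-x^2\le\ln(1-x)\le-x$. So under (3), $\ln\mu(y^\circ)$ rises by at least
$$\xi\gamma-n\xi^2=\gamma^2/(4n).$$
It starts at no less than $-n\ln(N+1)$ and never exceeds zero. Thus after $4n^2k^2\lceil\log_2(N+1)\rceil+1$ rounds, the best recorded point can serve as $z(Q)$.

The distributions are stored as step functions. Each round adds at most $2K$ steps per coordinate and multiplies each unnormalized weight by a rational of polynomial length. So all quantiles are computed exactly in polynomial time. $\square$

*Proof of Theorem 4.* For $\varepsilon=U$, returning a corner of any nonempty box is an $(\varepsilon,2\varepsilon)$-probe. While $\varepsilon\ge80nK\tau$, apply Lemma 5, apply Lemma 8 and halve $\varepsilon$. Each phase again ends with an $(\varepsilon,2\varepsilon)$-probe. Lemma 5 discards all earlier probes, so the costs of the phases add. At the end, probing $\Lambda$ gives a point with $e\le2\varepsilon<160nK\tau$. $\square$

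## 5 Exact optimization and facet complexity

Let $R$ be a positive integer that is a multiple of every positive step, and put $B_0=[-R,R]^n$.

**Lemma 9.** *If $R$, $Z$ and $\eta>0$ have encoding length $L^{O(1)}$, then $g$ can be minimized on $M\cap B_0$ within additive error $\eta$ in time $L^{O(1)}(L\Delta)^{O(r)}$.*

*Proof.* Let $H'=H$ if $r=0$, and $H'=\max(H,2n^2\Delta)$ otherwise. Put
$$C=160n(2H'+1),\qquad\tau=\frac{\eta}{2(C+1)^{r+1}},\qquad\tau_j=2(C+1)^j\tau.$$
By (F1), $g$ has a computable Lipschitz constant of polynomial encoding length. Choose an integer $D$ such that a move of $1/D$ in the sup norm changes $g$ by at most $\tau$. Let $\Lambda$ consist of the points of $M\cap B_0$ whose continuous coordinates lie in $D^{-1}\mathbb Z$. On any box with corners in $\Lambda$, the minima of $g$ over $\Lambda$ and over $M$ differ by at most $\tau$.

Let $B$ be a box with corners in $\Lambda$ that is flat for $\sigma$, and suppose that its unfixed coordinates use at most $j$ distinct positive steps. We show by induction how to find a point of $B\cap\Lambda$ with value at most $\min_{B\cap M}g+\tau_j$.

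Since $g$ is convex on $B$, the ellipsoid method [18, §4.3] finds $y^*\in B$ with value within $\tau$ of $\min_Bg$. If all stepped coordinates are fixed, round $y^*$ to $\Lambda$. The error is at most $2\tau=\tau_0$.

Otherwise restrict the coordinates with the largest unfixed step $\bar\delta$ to their values within $n\Delta\bar\delta$ of $y^*$. By Lemma 3 this costs at most $\tau$. On the smaller box $[l,h]$ use the level map
$$\sigma'(y)=\sum_{v:\,\delta_v=\bar\delta}(y_v-l_v)/\bar\delta\ \le\ 2n^2\Delta .$$
A box that is flat for $\sigma'$ fixes these coordinates, so induction supplies an oracle of error $\tau_{j-1}$. Theorem 4 then gives total error at most $C\tau_{j-1}+2\tau\le\tau_j$.

Finally apply Theorem 4 to $\Lambda$ and $\sigma$, with the case $j=r$ as the oracle. The error is at most $C\tau_r+\tau\le\eta$. For $r=0$ the time is polynomial in $L$. For $r\ge1$, each of the $r+1$ nested applications multiplies the time by a fixed polynomial in $L$ and $\Delta$. $\square$

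**Exact minimization in $B_0$.** There are finitely many pieces. They are closed and cover $\mathbb Q^n$, so they cover $\mathbb R^n$. A *slice* is a nonempty polytope obtained from some $\Pi\cap B_0$ by fixing all stepped coordinates at admissible values. Slices have polynomial encoding length. Standard LP size bounds [19, Ch. 10] therefore give an integer $G$ of polynomial length such that $|f|\le G$ on $B_0$ and every slice $S$ has the following properties.

- If $S$ meets $P$, the value $\min_{S\cap P}f$ has denominator at most $G$, and the rows $Ay\ge b$ have optimal dual multipliers at most $G$.
- If $S$ misses $P$, then $\sum_i(b_i-A_iy)_+\ge1/G$ on $S$.

Take $Z=G(2G+2)$. In the first case, duality gives $\min_Sg=\min_{S\cap P}f$. In the second, $g\ge G+2$ on $S$.

Apply Lemma 9 with $\eta=1/(2G^2)$. Use (F1) to obtain a slice $S$ through the output, and solve the LP $\min_{S\cap P}f$. If $T\cap B_0$ is empty, this LP is infeasible. Otherwise the output has $g\le\min_{T\cap B_0}f+\eta<G+2$. Then the LP is feasible, and its value is within $\eta$ of $\min_{T\cap B_0}f$. Both numbers have denominator at most $G$, so they are equal.

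**Generators.** Let $\Pi$ be a piece that meets $T$. Meyer's theorem [20] gives finite sets $V_\Pi\subseteq\Pi\cap T$ and $D_\Pi\subseteq M$ with
$$\operatorname{conv}(\Pi\cap T)=\operatorname{conv}V_\Pi+\operatorname{cone}D_\Pi,\tag{5}$$
where $D_\Pi$ generates the recession cone of $\Pi\cap P$.

These vectors can be chosen of length $L^{O(1)}$. Indeed, start with short point and ray generators of $\Pi\cap P$, and scale the rays into $M$. Represent a point of $\Pi\cap T$ using at most $n$ rays, and remove the integer parts of their coefficients. What remains is a point of $\Pi\cap T$ of norm $2^{L^{O(1)}}$. It lies in the polytope obtained by fixing its stepped coordinates and imposing this norm bound, and that polytope has short vertices.

Lift $V_\Pi$ by the affine function of $\Pi$, lift $D_\Pi$ by its linear part, and add the ray $(0,1)$. This generates the hull of the part of $E$ above $\Pi$. Each of these rays is a recession direction of the closure of $\operatorname{conv}E$. So that closure is generated by the points and rays of all pieces together, and its facet complexity is $L^{O(1)}$ by [19, Theorem 10.2]. If $f$ is convex, its epigraph is a single rational polyhedron, and Meyer's theorem shows that $\operatorname{conv}E$ is closed.

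*Proof of Theorem 1(a).* Choose an integer $\Gamma$ of polynomial length that bounds the sup norms of all generators in (5) and the values $|f|$ on all $V_\Pi$. Make it large enough that every negative slope of a piece along one of its rays is at most $-1/\Gamma$. Minimize $f$ exactly on $T\cap B_0$, with $R\ge(2\Gamma^2+2)\Gamma$. If this set is empty, so is $T$.

If $f$ is bounded below on $T$, then by (5) its minimum is attained in some $V_\Pi\subseteq B_0$ and is at least $-\Gamma$. If it is unbounded, some $d\in D_\Pi$ has negative slope. For $z\in V_\Pi$, the point $z+(2\Gamma^2+1)d$ then lies in $T\cap B_0$ and has value below $-\Gamma$.

So the computed minimizer $y$ is globally optimal unless $f(y)<-\Gamma$. In that case, (5) for the piece $\Pi$ of $y$ shows that $\Pi\cap P$ has a recession direction of negative slope. Find one by linear programming and scale it into $M$. $\square$

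## 6 Strong separation, limits and scope

*Proof of Theorem 1(b).* Consider a rational objective $c^Ty+c_0t$ on a nonempty $E$. If $c_0<0$, the ray $(0,1)$ improves it. If $c_0\ge0$, the function $c^Ty+c_0f(y)$ satisfies our hypotheses with the same pieces, $\sigma$ and $\Delta$. Part (a) returns an optimum, or an improving ray inside a piece, which we lift as above. This is strong optimization over the closure of $\operatorname{conv}E$. For rational polyhedra of known facet complexity, strong optimization and strong separation are polynomially equivalent [18, Theorem 6.4.9]. Hence we can separate.

For membership, suppose that a rational point $x$ lies in $\operatorname{conv}E$. Carathéodory's theorem, applied to $E$ and then within each piece, gives
$$x=\sum_i\lambda_iz^i+\sum_j\nu_jd^j,\qquad\sum_i\lambda_i=1,\quad\lambda>0,\quad\nu\ge0,$$
with $O(n^2)$ lifted generators, where each ray $d^j$ belongs to the same piece as some point $z^i$. This linear system has polynomial size, so it has a solution $(\lambda,\nu)$ of polynomial length.

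Assign each ray to one point of its piece. Then $x$ is a convex combination of the points $z^i+\sum_j(\nu_j/\lambda_i)d^j$, where the sum is over the rays assigned to $z^i$. Rounding the ray coefficients up and down writes each of them as a convex combination of points of $E$ of norm at most $R'$, for a computable $R'=2^{L^{O(1)}}$.

So $x\in\operatorname{conv}E$ exactly when this still holds after adding the rows $\pm y_v\ge-R'$. These rows do not change $\Delta$. The new hull is closed, since $(0,1)$ is now the only ray of every piece. Strong separation therefore decides membership. $\square$

*Proof of Theorem 1(c).* With an extra coordinate $y_0=0$, every constraint is a difference constraint. Eliminate the other coordinates in order of increasing step. When the current step $\delta$ is positive, all remaining coordinates are multiples of $\delta$, so first round all right-hand sides up to multiples of $\delta$. Every bound on the eliminated coordinate is then an admissible value, so Fourier–Motzkin elimination is exact. It produces difference constraints, of which we keep the strongest for each ordered pair. In $O(m+n^3)$ operations this finds a point of $T$ or proves emptiness. It also describes the projection of $T$ onto the coordinates of largest step $\bar\delta$.

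Solve the LP relaxation in strongly polynomial time [21]. If it is unbounded, an optimal vertex of $\{d:Ad\ge0,\ \|d\|_\infty\le1\}$ is an improving direction with entries $0,\pm1$. Multiply it by $\bar\delta$ if $r\ge1$. Otherwise let $y^*$ be an optimum, which settles $r=0$.

For $r\ge1$ and $z\in T$, decompose $z-y^*$ as in Lemma 3, with $\hat A=A$. Both $y^*+d$ and $z'$ satisfy $Ay\ge b$, so $f(z')\le f(z)$. Hence an optimum lies within $n\bar\delta$ of $y^*$.

The feasible assignments to the coordinates of step $\bar\delta$ in this range form a lattice, described by the difference constraints just computed. Their best completion value is finite. It is submodular because $T$ is a lattice and $f$ is linear. The threshold encoding of [1, §4] turns this lattice into an explicit ring family on at most $2n^2$ elements. Strongly polynomial submodular minimization [18, §§10.2–10.3] now applies, and each evaluation is an instance with $r-1$ steps. Induction completes the proof. $\square$

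**Proposition 10.** *Linear optimization over $T$, with $A$ having entries $0,\pm1$, is NP-hard when $r$ is part of the input and W[1]-hard with parameter $r$.*

*Proof.* For integers $N\ge2$ and $s\ge1$, use the steps $\delta_i=N^{s-i}$, $0\le i\le s$. Put $z_0=0$. For $1\le i\le s$ and $0\le t<N$ impose
$$z_i\in\delta_i\mathbb Z,\qquad0\le z_i-z_{i-1}\le(N-1)\delta_i,$$
$$w_{it}\in\delta_{i-1}\mathbb Z,\qquad0\le w_{it}+t\delta_i-z_i\le(N-1)\delta_i.$$
The digits $a_i=(z_i-z_{i-1})/\delta_i$ range freely over $\{0,\dots,N-1\}$, and $w_{it}=z_{i-1}+\delta_{i-1}\mathbf 1(a_i>t)$. So every function of one digit is affine in the variables.

For $j\ge i$ we have $0\le z_j-z_i<\delta_i$, whence
$$(z_j-w_{it}-t\delta_i)_+=\mathbf 1(a_i=t)(z_j-z_i).$$
For any function $\phi$ of a digit, with minimum $\phi_0$, it follows that
$$\phi(a_i)(z_j-z_i)=\phi_0(z_j-z_i)+\sum_t(\phi(t)-\phi_0)(z_j-w_{it}-t\delta_i)_+ .$$
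Each positive part has a nonnegative coefficient. In a minimization it can therefore be replaced by $x-w_{it}-t\delta_i$, where $x$ is a new continuous variable with $x\ge z_j$ and $x\ge w_{it}+t\delta_i$. Since $\delta_ja_j=(z_j-z_i)-(z_{j-1}-z_i)$, every cost $\phi(a_i)a_j$ with $i<j$ is available.

Reduce from $k$-Clique on a simple graph with at least one edge. Choose $N$ at least the number of vertices and of ordered adjacent pairs. Number the vertices from zero, and list these pairs, with repetition, as $(\operatorname{tail}(t),\operatorname{head}(t))$ for $0\le t<N$. Use first a digit $a_{pq}$ for each $1\le p<q\le k$, and then a digit $a_p$ for each $p\le k$. The cost
$$\sum_{p<q}\Bigl((\operatorname{tail}(a_{pq})-a_p)^2+(\operatorname{head}(a_{pq})-a_q)^2\Bigr)$$
expands into available terms. Its minimum is zero exactly when a $k$-clique exists. The instance has polynomial size, and $r=\binom k2+k+1$. $\square$

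Unless P = NP, the dependence on $\Delta$ cannot be made polynomial in $\log\Delta$ when $r\ge1$, because integer feasibility of monotone two-variable inequalities is NP-complete [22].

We do not improve the running time of [2] for linear costs with a single step, and our exponents are large. For nonlinear costs, strong polynomiality is not claimed. Discontinuous costs, which [9] allows, and steps outside a divisibility chain are not treated. This note was prepared by an AI system and has not been refereed. No proof relies on computation.
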